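\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\var}{\operatorname{var}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\pA}{{\mathcal A}_-}
\newcommand{\pB}{{\mathcal B}_-}
\newcommand{\pR}{{\mathcal R}_-}
\newcommand{\pU}{{\mathcal U}_-}
\newcommand{\pV}{{\mathcal V}_-}
\newcommand{\pW}{{\mathcal W}_-}
\newcommand{\pX}{{\mathcal X}_-}
\newcommand{\pY}{{\mathcal Y}_-}
\newcommand{\pZ}{{\mathcal Z}_-}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\br}{{\boldsymbol r}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\beps}{{\boldsymbol \epsilon}}
\newcommand{\FStd}{\F^{\rm Std}_{\by\to\bx|\bz}}
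\newcommand{\FS}{\F^{\rm SEnt}_{\by\to\bx|\bz}}
\newcommand{\FJ}{\F^{\rm JEnt}_{\by\to\bx|\bz}}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\begin{document}

\title{An orthogonality principle for minimum-entropy estimation and its application to conditional Granger causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum-entropy (ME) estimation gives three conditional Granger causality measures for Gaussian time series, called the standard, separate and joint measures. Ning proved that they are ordered, and that each vanishes exactly when the corresponding block of the autoregressive model vanishes. This paper gives a simpler, self-contained proof of both statements. It rests on an orthogonality principle: a residual process has minimum entropy if and only if it is not Granger-caused by the regressor. The principle deletes one term of Geweke's chain rule for the separate measure and another term for the joint measure. This gives both inequalities and their exact gaps. The proof needs no formula for the optimal filters, no spectral factorization and no invariance result for whitened processes.
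\end{abstract}

\section{Introduction}\label{sec:intro}

Separating the direct influence of one time series on another from the influence of a third is a basic task in network analysis. The usual tools are the Granger causality measure (GCM) and its conditional version (cGCM) \cite{Granger1969,Geweke1982,Geweke1984}. They record how much the past of a process $\by$ improves the prediction of a process $\bx$, without or with the past of a third process $\bz$.

These measures have several descriptions in terms of entropy. \cite{Barnett2009} identified them, for Gaussian processes, with twice the transfer entropy. \cite{Ning2018} introduced minimum-entropy (ME) estimation, in which a filtered copy of one process is subtracted from another so as to leave the least entropy rate. It also expressed the optimal filter through a vector autoregressive (VAR) model. \cite{Ning2022} used ME estimation to remove the effect of $\bz$ in three ways, which led to a standard (Std), a separate (SEnt) and a joint (JEnt) cGCM. The main theoretical result of \cite{Ning2022}, contained in its Propositions 1 and 2, is that
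\[
\FJ\ \ge\ \FStd\ \ge\ \FS\ \ge\ 0,
\]
and that each measure is zero precisely when $\by$ is absent from the VAR equation for $\bx$. The proof there uses the closed-form filters of \cite{Ning2018}, reduced VAR models of $(\bx;\bz)$ and $(\by;\bz)$, and a third proposition that transfers the separate measure to two whitened processes.

The present paper derives this result from the optimality condition of the ME problem instead of from its solution. The condition says that the regressor does not Granger-cause the residual. Once it is known, the two inequalities are two readings of a single instance of the chain rule of \cite{Geweke1984}. The argument applies whenever the ME residuals exist, which includes the setting of \cite{Ning2022}.

Section \ref{sec:background} recalls the classical facts that are needed. Section \ref{sec:ME} proves the orthogonality principle and the two propositions. Section \ref{sec:example} works out an example. Section \ref{sec:discussion} compares the argument with earlier work, and Section \ref{sec:conclusions} concludes. Short proofs of two of the classical facts are included in the Appendix.

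\section{On prediction errors, VAR models, GCM and cGCM}\label{sec:background}

\subsection{Notation and background on entropy}

Throughout, $\bu=(\bx;\by;\bz)$ is a zero-mean stationary Gaussian process with three vector components. For a process $\bv$, the symbol $\pV$ stands for the closed linear span of the entries of $\bv_{t-1},\bv_{t-2},\ldots$, and similarly for other letters. A list such as $(\pV,\pW)$ stands for the closed span of the listed spaces. For a random vector $\xi$ and a closed subspace $\M$, let $\xi|\M$ be $\xi$ minus its orthogonal projection onto $\M$. The index $t$ is dropped when possible.

The error $\bv|\pV$ is the \emph{innovation} of $\bv$, and $\bv$ has \emph{full rank} if its innovation has a nonsingular covariance. As is implicit in \cite{Ning2022}, the innovation $\beps=(\beps_x;\beps_y;\beps_z)$ of $\bu$ has a nonsingular covariance $\Omega$.

A Gaussian vector has entropy $h(\xi)=\frac12\ln\det(2\pi e\var\xi)$, and a stationary Gaussian process has entropy rate $\bar h(\bv)=h(\bv|\pV)$. If $\var(\xi|\M)$ is nonsingular and the entries of $\eta$ lie in $\M$, then
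\begin{align}\label{eq:proj}
h(\xi|\M)\le h(\xi-\eta),\quad\text{with equality if and only if }\ \xi-\eta\perp\M .
\end{align}
Indeed, $\var(\xi-\eta)$ is $\var(\xi|\M)$ plus the covariance of the projection of $\xi-\eta$ onto $\M$. Adding a nonzero positive semidefinite matrix to a positive definite one increases the determinant.

\subsection{Filters and VAR representations}

Let $L$ be the lag operator. A filter $F(L)=\sum_{k\ge0}F_kL^k$ is \emph{stable} if $\sum_k\|F_k\|<\infty$, \emph{strictly causal} if $F_0=0$, and \emph{monic} if $F_0=I$. A VAR representation of $\bu$ is an equation $G(L)\bu=\beps$ with $G$ stable and monic. Only its first block row will be written out:
\begin{align}\label{eq:VAR}
G_{xx}(L)\bx+G_{xy}(L)\by+G_{xz}(L)\bz=\beps_x .
\end{align}

Let $(\bv;\bw)$ have full rank. A \emph{residual} of $\bv$ on $\bw$ is a process $\br=\bv-F(L)\bw$ with $F$ stable and strictly causal. The entries of $\br_s-\bv_s$ lie in $\pW$ for all $s\le t$. Hence $(\pR,\pW)=(\pV,\pW)$ and
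\begin{align}\label{eq:shear}
\br|(\pR,\pW)=\bv|(\pV,\pW).
\end{align}
In particular, $(\br;\bw)$ has the same innovation as $(\bv;\bw)$. Full rank also passes to subprocesses, so all the entropy rates below are finite.

The following property of finite-order prediction is classical \cite{Whittle1963}. It is proved in Appendix \ref{app:A}.
\begin{itemize}
\item[(A)] Let $\br$ have full rank, and let $Q_p$ be the monic polynomial filter with $Q_p(L)\br_t=\br_t|(\br_{t-1},\ldots,\br_{t-p})$. Then $Q_p(L)^{-1}$ is stable.
\end{itemize}

\subsection{GCM, cGCM and the chain rule}

Geweke's measures \cite{Geweke1982,Geweke1984} are
\begin{align*}
\F_{\by\to\bx}&=2\big(h(\bx|\pX)-h(\bx|\pX,\pY)\big),\\
\F_{\by\to\bx|\bz}&=2\big(h(\bx|\pX,\pZ)-h(\bx|\pX,\pY,\pZ)\big).
\end{align*}
By \eqref{eq:proj}, each is nonnegative, and is zero exactly when the error in its first term is orthogonal to $\pY$. For any full-rank process $(\ba;\bb;\bz)$, the definitions telescope to the chain rule
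\begin{align}\label{eq:chain}
\F_{\bb\to\ba}+\F_{\bz\to\ba|\bb}\;=\;\F_{(\bb;\bz)\to\ba}\;=\;\F_{\bz\to\ba}+\F_{\bb\to\ba|\bz}.
\end{align}
One half of Granger's familiar criterion \cite{Granger1969,Geweke1984} is also needed. It is proved in Appendix \ref{app:B}.
\begin{itemize}
\item[(B)] If $\bu$ has the VAR representation \eqref{eq:VAR} and $\F_{\by\to\bx|\bz}=0$, then $G_{xy}(L)=0$.
\end{itemize}

\section{Minimum-entropy (ME) causality measures}\label{sec:ME}

\subsection{ME residuals and the orthogonality principle}

An \emph{ME residual} $\bv\|\bw$ is a residual of $\bv$ on $\bw$ with the least entropy rate \cite{Ning2018}. In least squares, the optimal residual is orthogonal to the regressors. In ME estimation, the same is true of its innovation.

\begin{lemma}\label{lem}
Let $(\bv;\bw)$ have full rank. A residual $\br$ of $\bv$ on $\bw$ is an ME residual if and only if $\br|\pR\perp\pW$. In that case $\bar h(\br)=h(\bv|\pV,\pW)$.
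\end{lemma}

\begin{proof}
By \eqref{eq:proj} and \eqref{eq:shear}, every residual satisfies $\bar h(\br)\ge h(\bv|\pV,\pW)$, with equality exactly when $\br|\pR\perp\pW$. It remains to show that a minimizer has this orthogonality.

Let $\br$ be a minimizer, put $\be=\br|\pR$, and fix $k\ge1$. Let $C\bw_{t-k}$ be the projection of $\be$ onto the span of $\bw_{t-k}$. By (A), $\br'=\br-Q_p(L)^{-1}CL^k\bw$ is another residual. Since $Q_p$ is monic, \eqref{eq:proj} gives
\[
h(\be)=\bar h(\br)\le\bar h(\br')\le h\big(Q_p(L)\br'_t\big)=h\big(Q_p(L)\br_t-C\bw_{t-k}\big).
\]
As $p\to\infty$, $Q_p(L)\br_t\to\be$ in mean square. Therefore $h(\be)\le h(\be|\bw_{t-k})$, and $\be\perp\bw_{t-k}$ by \eqref{eq:proj}.
\end{proof}

\begin{remark}
It is a standing assumption in \cite{Ning2022} that the diagonal blocks of all VAR filters have stable inverses. This guarantees that ME residuals exist. Indeed, if $P(L)\bv+N(L)\bw=\be$ is the first block row of a VAR representation of $(\bv;\bw)$, then the residual $\bv+P(L)^{-1}N(L)\bw$ of \cite{Ning2018} has innovation $\be\perp\pW$. It thus attains the lower bound in the first paragraph of the proof. Under that assumption, the second paragraph and fact (A) can therefore be skipped.
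\end{remark}

\subsection{Standard, separate and joint ME-based cGCM}

The three measures of \cite{Ning2022} are
\begin{align*}
\FStd&=2\big(\bar h(\bx\|\bz)-\bar h(\bx\|(\by;\bz))\big),\\
\FS&=2\big(\bar h(\ba)-\bar h(\ba\|\bb)\big)\quad\text{for }(\ba;\bb)=(\ba^{\rm S};\bb^{\rm S}):=(\bx\|\bz;\ \by\|\bz),\\
\FJ&=2\big(\bar h(\ba)-\bar h(\ba\|\bb)\big)\quad\text{for }(\ba;\bb)=(\ba^{\rm J};\bb^{\rm J}):=(\bx;\by)\|\bz .
\end{align*}
From now on it is assumed that these measures are defined, that is, that the ME residuals appearing in them exist. Any choice of minimizers is allowed.

\subsection{On the order and the common zeros of the three measures}

\begin{prop}\label{prop1}
The three measures satisfy
\begin{align}\label{eq:gaps}
\FJ=\FStd+\F_{\bz\to\ba^{\rm J}},\qquad
\FStd=\FS+\F_{\bz\to\ba^{\rm S}|\bb^{\rm S}},
\end{align}
and $\FJ\ge\FStd\ge\FS\ge0$.
\end{prop}

\begin{proof}
By the entropy formula in Lemma \ref{lem}, the standard measure is $\F_{\by\to\bx|\bz}$, and each of the other two is $\F_{\bb\to\ba}$ for its own pair $(\ba;\bb)$. For either pair, $\ba$ is a residual of $\bx$ on $\bz$, and $(\ba;\bb)$ is a residual of $(\bx;\by)$ on $\bz$. So \eqref{eq:shear} gives $\F_{\bb\to\ba|\bz}=\F_{\by\to\bx|\bz}$, and the chain rule \eqref{eq:chain} becomes
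\begin{align}\label{eq:key}
\F_{\bb\to\ba}+\F_{\bz\to\ba|\bb}\;=\;\F_{(\bb;\bz)\to\ba}\;=\;\F_{\bz\to\ba}+\FStd .
\end{align}
For the separate pair, Lemma \ref{lem} makes the innovation of $\ba$ orthogonal to $\pZ$, so $\F_{\bz\to\ba}=0$. For the joint pair, it makes the innovation of $(\ba;\bb)$ orthogonal to $\pZ$. The first block of this innovation is $\ba|(\pA,\pB)$, so $\F_{\bz\to\ba|\bb}=0$. This proves \eqref{eq:gaps}, and the inequalities follow because Geweke's measures are nonnegative.
\end{proof}

\begin{prop}\label{prop2}
Let $\bu$ have the VAR representation \eqref{eq:VAR}. Then each of $\FJ$, $\FStd$ and $\FS$ is zero if and only if $G_{xy}(L)=0$.
\end{prop}

\begin{proof}
In view of the order in Proposition \ref{prop1}, two implications suffice.

Suppose that $\FS=0$, and take the separate pair. Then $\ba|\pA$ is orthogonal to $\pB$, and by Lemma \ref{lem} also to $\pZ$. So the middle term of \eqref{eq:key} is zero. Hence $\FStd=0$, and $G_{xy}(L)=0$ by (B).

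Suppose that $G_{xy}(L)=0$, and take the joint pair $(\ba;\bb)=(\bx;\by)-F(L)\bz$. Substitution in $G(L)\bu=\beps$ gives a VAR representation of $(\ba;\bb;\bz)$ whose first row has the form $G_{xx}(L)\ba+N(L)\bz=\beps_x$. Since $\F_{\bz\to\ba|\bb}=0$, fact (B) applied to this process gives $N(L)=0$. Hence $\ba|\pA=\beps_x\perp\pB$, which means $\FJ=0$.
\end{proof}

\section{Example}\label{sec:example}

All the inequalities can be strict. Let $(\epsilon;y;z)$ be Gaussian white noise with scalar components of unit variance. Let $y_t$ and $z_t$ have correlation $\rho$ with $0<|\rho|<1$, and let $\epsilon$ be independent of $(y;z)$. Put $x_t=y_{t-1}+\epsilon_t$.

By Lemma \ref{lem}, one may take $(x;y)$ as the joint pair and $(x-\rho Lz;\,y)$ as the separate pair. The processes $x$ and $x-\rho Lz$ are white, with variances $2$ and $2-\rho^2$. Including the past of $y$ lowers their prediction error variances to $1$ and $2-\rho^2-(1-\rho^2)^2$, respectively. The joint, standard and separate measures are therefore
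\[
\ln 2\;>\;\ln(2-\rho^2)\;>\;\ln\frac{2-\rho^2}{1+\rho^2-\rho^4}\;>\;0 .
\]

\section{Discussion}\label{sec:discussion}

The three measures, their order and the description of their zeros are due to \cite{Ning2022}. The entropy formula in Lemma \ref{lem} is due to \cite{Ning2018} in the case of stably invertible VAR blocks. The first implication in Proposition \ref{prop2} keeps an idea of \cite{Ning2022}, namely that an error orthogonal to each of the three pasts must be $\beps_x$. Invariance properties related to \eqref{eq:shear}, for other triangular changes of variables, appear in \cite{Barrett2010,Barnett2017}. General rules for combining non-causality relations are studied in \cite{Eichler2012}.

The simplification comes from applying the chain rule to the residuals while keeping $\bz$ as a third process. In \cite{Ning2022}, the upper inequality requires solving the ME problems for $\bx\|(\by;\bz)$, $(\bx;\by)\|\bz$ and $\ba^{\rm J}\|\bb^{\rm J}$, and checking that the first and last solutions agree. The lower inequality is a different comparison. Positivity requires the two reduced VAR models and the whitening result, Proposition 3 of that paper. Here Lemma \ref{lem} and the identity \eqref{eq:key} replace these steps.

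The identity also explains the two gaps. The joint measure exceeds the standard one by the influence of $\bz$ that remains in $\ba^{\rm J}$. The separate measure falls short of it by the influence of $\bz$ on $\ba^{\rm S}$ that reappears when the past of $\bb^{\rm S}$ is given.

Two limitations should be mentioned. The closed forms in \cite{Ning2022} are still needed to compute the measures and their frequency-domain versions. Also, nothing is claimed for models in which the infimum of the entropy rate is not attained.

\section{Conclusions}\label{sec:conclusions}

An ME residual is a residual that its regressor does not Granger-cause. Together with the chain rule, this property orders the three ME-based cGCMs and identifies their differences. For a VAR model, it also shows that all three detect the same connections.

\appendix

\section{Stability of finite-order predictors}\label{app:A}

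This proof of (A) is the vector form of the argument in \cite{Vaidyanathan1997}. Suppose that $cQ_p(\zeta)=0$ for a complex number $\zeta$ and a nonzero complex row vector $c$. Then $\zeta\neq0$, and $cQ_p(L)=(1-\zeta^{-1}L)q(L)$ for a row polynomial $q$ of degree less than $p$. The scalar process $\xi=q(L)\br$ satisfies
\[
\xi_t=\zeta^{-1}\xi_{t-1}+cQ_p(L)\br_t .
\]
The two terms on the right are orthogonal, since $\xi_{t-1}$ is a combination of $\br_{t-1},\ldots,\br_{t-p}$. By stationarity and full rank,
\[
(1-|\zeta|^{-2})\,\cE|\xi_t|^2=\cE|cQ_p(L)\br_t|^2>0,
\]
where $\cE$ denotes expectation. So $|\zeta|>1$. Thus $Q_p^{-1}$ is analytic on a disc of radius greater than one, and its coefficients decay geometrically.

\section{Zero cGCM and the VAR coefficients}\label{app:B}

To prove (B), suppose that $\F_{\by\to\bx|\bz}=0$. Then $\beps_x=\bx|(\pX,\pZ)$ is the mean-square limit of vectors $P^{(m)}(L)\bu_t$, where the polynomial filters $P^{(m)}$ have zero $\by$-columns. Put $D^{(m)}=[G_{xx}\ G_{xy}\ G_{xz}]-P^{(m)}$, so that $D^{(m)}(L)\bu_t\to0$. Since $\beps_{t-j}$ is orthogonal to $\bu_{t-i}$ for $i>j$,
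\[
\cE\big((D^{(m)}(L)\bu_t)\,\beps_{t-j}^T\big)=D^{(m)}_j\Omega+\sum_{i<j}D^{(m)}_i\,\cE(\bu_{t-i}\beps_{t-j}^T)\longrightarrow0
\]
for each $j\ge0$. As $\Omega$ is nonsingular, induction on $j$ gives $D^{(m)}_j\to0$. The $\by$-columns of $D^{(m)}$ equal $G_{xy}$ for every $m$, so $G_{xy}(L)=0$.

\end{document}
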